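# The Value of Counterfactual Feedback in Online Learning with Memory and Application to Statistical Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with memory, the player learns what she would have lost under every sequence of recent decisions. The standard algorithms keep only the *diagonal* of this feedback, namely the losses of constant sequences. We determine what this costs on the moving-sum loss that Anava, Hazan and Mannor use to construct mean-reverting portfolios, with one weight fixed to make the problem convex.

For every fixed memory length, with $n$ free weights and $T$ rounds, the best policy regret attainable from the diagonal is $\Theta(n^{3/5}T^{1/5})$. With the whole feedback it is $\Theta(n\log(T/n^2))$. The best previous guarantee was $\tilde O(T^{1/3})$. We also show that the logarithmic rate is specific to a single portfolio: for two portfolios that share their weights, the rate is $\Theta(n^{3/5}T^{1/5})$ under either kind of feedback.

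## 1 Introduction

In Online Convex Optimization (OCO) with memory [1], the loss $f_t(x_{t-m},\dots,x_t)$ depends on the last $m+1$ decisions of the player. Her performance is measured by the *policy regret* [2] against the best constant sequence. Anava, Hazan and Mannor [1] obtain policy regret $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex ones.

Their model grants *counterfactual feedback*: the whole function $f_t$ is revealed. All of their algorithms, however, read only the diagonal $\tilde f_t(u)=f_t(u,\dots,u)$. Running a stable learner on the diagonal has since become the standard template [3]. We ask how far this template can be pushed, and whether the discarded information is worth anything.

We answer both questions for a loss taken from the application in [1]. Its mean-reversion proxy is

$$\Big(\sum_{i=0}^m z_{t-i}\Big)^2-\lambda\sum_{i=0}^m z_{t-i}^2, \tag{1}$$

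where $z_t$ is the price of the portfolio held in round $t$. In [1] the weights lie on the unit sphere, and this nonconvex constraint already forces regret $\Omega(\sqrt T)$ (Proposition 5.2). We study the convex part of the problem. We keep the first term of (1) and fix the weight of one asset to one, as in cointegrating regression [4].

The closest earlier work is that of Simchowitz [3]. He proves logarithmic policy regret when the decisions pass through a filter that satisfies an invertibility condition. The moving sum fails this condition, because its transfer function vanishes at roots of unity. He also shows that regret plus Euclidean movement has order $T^{1/3}$, up to logarithms, for exp-concave losses; see also [5, Appendix B.4]. This yields $\tilde O(T^{1/3})$ for our problem, the best earlier bound that we know.

Earlier lower bounds concern other games. The bound in [3] charges explicitly for movement, and those in [6] are for general Lipschitz losses. The bound in [7] is for finitely many actions, with feedback only along the history actually played.

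### 1.1 Summary of Results

| Setting | Previous upper bound | Minimax policy regret |
|---|---|---|
| One portfolio, diagonal feedback | $\tilde O(T^{1/3})$ | $\Theta(n^{3/5}T^{1/5})$ |
| One portfolio, counterfactual feedback | $\tilde O(T^{1/3})$ | $\Theta(n\log(T/n^2))$ |
| Two or more portfolios, either feedback | $\tilde O(T^{1/3})$ | $\Theta(n^{3/5}T^{1/5})$ |

*Table 1: Bounds for every fixed $m\ge1$. The previous bounds follow from [3], with the dependence on $n$ suppressed.*

The lower bound in the first row covers every algorithm that reads only the diagonal, whatever its regularizer, randomization or running time. The second row shows that an algorithm outside this template does exponentially better on the same price sequences.

Our algorithms use weights of norm up to 2 and compete with weights of norm up to 1. The lower bounds allow the same slack, so the first two rows describe the same game. We do not optimize the dependence on $m$.

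## 2 Preliminaries and Model

We write $|\cdot|$ for the Euclidean norm, $\Delta x_t=x_t-x_{t-1}$, and $M=m+1$. The symbols $C$, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $m$ and the number of portfolios. Throughout, $T/n^2$ exceeds a sufficiently large such constant.

### 2.1 The Mean-Reversion Game

An oblivious adversary fixes prices $(b_t,y_t)$, which may have either sign and are zero for $t\le0$. Here $b_t$ is a scalar, $y_t$ is a row vector of length $n$, and $|b_t|,|y_t|\le1$. In round $t$ the player chooses weights $(1,x_t)$ with $|x_t|\le2$. Put

$$z_t=b_t+y_tx_t,\qquad o_t=\sum_{i=0}^m z_{t-i},\qquad v_t=\sum_{i=0}^m b_{t-i},\qquad Z_t=\sum_{i=0}^m y_{t-i}.$$

Her loss is $o_t^2$, and its diagonal is $\tilde f_t(u)=(v_t+Z_tu)^2$. The policy regret is

$$R_T=\sum_{t=1}^T o_t^2-\min_{|u|\le1}\sum_{t=1}^T\tilde f_t(u).$$

### 2.2 Two Kinds of Feedback

Under *counterfactual feedback*, $f_t$ is revealed after round $t$ as a quadratic form in all the weights, including the first. It determines the last $M$ prices up to a common sign. The player can match the signs of consecutive windows on their overlap, choosing arbitrarily if the overlap is zero. This gives her a price sequence with the same losses, so we may assume that she sees the prices.

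Under *diagonal feedback*, only $\tilde f_t$ is revealed. It determines $(v_t,Z_t)$ up to a separate sign in each round.

## 3 Policy Regret with Diagonal Feedback

This section gives the exact limit of the standard template. The proofs are in Appendix A.

**Theorem 3.1.** *For every randomized algorithm with diagonal feedback, there is a price sequence on which $\mathbb E[R_T]\gtrsim n^{3/5}T^{1/5}$.*

Many price sequences have the same diagonal losses. By choosing among them, the adversary can charge the player for her acceleration. A player who pays for acceleration cannot profit from a trend of strength $L^{-2}$ that lasts for $L$ rounds. The best fixed decision does profit from the sum of many such trends.

The following variant of ridge regression matches the bound. Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

> **Algorithm 1: Ridge regression with gradual execution**
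>
> 1. For $j\ge0$, set $L_j=\lceil2^{-j/2}(T/n^2)^{1/5}\rceil$ and $\rho_j=4^jC_0nL_0$, where $C_0$ is a large constant. Set $w_1=0$ and $A_0=\rho_0I$. Repeat steps 2–5 for $t=1,\dots,T$.
> 2. Play $x_t=w_t-\sum_{s<t}\sum_j\big(1-\varphi(\tfrac{t-s}{L_j})\big)\delta_{s,j}$.
> 3. Set $A_t=A_{t-1}+\frac12\nabla^2\tilde f_t$ and $\delta_t=-\frac12A_t^{-1}\nabla\tilde f_t(w_t)$.
> 4. Let $\delta_{t,j}$ be the component of $\delta_t$ in the eigenspaces of $A_t$ with eigenvalues in $[\rho_j,\rho_{j+1})$.
> 5. Set $w_{t+1}=w_t+\delta_t$. If its norm exceeds $3/2$, project it onto the unit ball in the $A_t$-norm.

Each step is executed along a smooth ramp, and the ramp is shorter in directions of higher curvature.

**Theorem 3.2.** *Algorithm 1 plays decisions of norm at most 2 and guarantees $R_T\lesssim n^{3/5}T^{1/5}$.*

## 4 Policy Regret with Counterfactual Feedback

The improvement rests on the identity $o_t-o_{t-1}=z_t-z_{t-M}$. It implies that the totals of $o_t$ over the residue classes modulo $M$ stay within a constant of one another. As a result, the cost of trading is the trading speed times the increment of a bounded statistic $\zeta$. If the speed is an increasing affine function of $\zeta$, this cost telescopes and leaves a gain proportional to the quadratic variation of $\zeta$. That gain pays for lagging behind a good learner.

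The telescoping is the discrete form of Föllmer's pathwise Itô formula [8]. Computing $\zeta$ requires the signs that diagonal feedback hides.

**The learner.** We keep $M$ quadratic functions $F_0,\dots,F_m$, called *accounts*, each initially $\rho|u|^2$. Their minimizers on the unit ball are $w=q_0,q_1,\dots,q_m$. Rounds are grouped into *blocks* of length at most $M$. After each block, its diagonal losses are added to $F_0$.

To *merge* some accounts is to replace each of them by their average. The *profit* of a merge is the resulting increase of $\sum_i\min_{|u|\le1}F_i(u)$. Profits will pay for changes of trading direction. Merging resembles the averaging of fast and slow weights in Lookahead [9].

**The norm.** Blocks are grouped into *epochs*, within which the geometry is frozen, as in rarely switching bandit algorithms [10]. An epoch starts with equal accounts, whose quadratic part is $u^\top Au$. Within the epoch we use the following notation.

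- The norms are $\|x\|^2=x^\top Ax$ and $\|y\|_*^2=yA^{-1}y^\top$.
- $Q$ is the running total of $\|Z_t\|_*^2$, and $\Pi$ is the running total of profits.
- For a block, $\sigma$ is twice the sum of $\|Z_t\|_*$ over its rounds and the preceding round, if that round is in the epoch.

> **Algorithm 2: Hedged tracking**
>
> 1. Fix a small constant $\eta>0$ and set $\rho=n/\eta^2$.
> 2. Start an epoch. Merge all accounts, fix $A$, and set $Q=\Pi=0$. Play a *reset block*, which is $M$ rounds of $x_t=w$.
> 3. Repeat steps 4–6, which form a *segment*. Return to step 2 as soon as a block or a merge makes $Q>1$ or $\Pi>1/\eta$.
> 4. Let $H=\|y_{t^*}\|_*$ be the largest dual norm in the last $M$ rounds. Play a *waiting block*: set $x_t=x_{t-M}$ for between $1$ and $M$ rounds, until the next round is congruent to $t^*$ modulo $M$.
> 5. Let $N$ count the blocks of the segment so far, and let $S$ be the sum of their values $\sigma$. While $S<H/2$, play a *cycle* (Algorithm 3).
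> 6. Merge all accounts. Let $G$ be the maximum of $\|x_t-w\|$ over the last $M$ rounds. If $\eta^2(N-2)G\le S$, play a reset block.

A cycle is a block of $M$ rounds. We number them $0,\dots,m$ and use these numbers as subscripts. A hat denotes the value $M$ rounds earlier.

Each position $j\ge1$ moves toward its target $q_j$ over a run of cycles, called a *phase*. To *open* a phase for $j$ is to set

$$D_j=\|q_j-\hat x_j\|,\qquad\gamma_j=\eta D_j^2,\qquad s_j=\operatorname{sign}\big(\hat y_j(q_j-\hat x_j)\big),\qquad\zeta_j=0,$$

with $\operatorname{sign}(0)=1$. We call $D_j$ the *size* of the phase, and we put $\psi_j(\zeta)=s_j\zeta+\zeta^2/(36M)$. Finally, let $O_j^-=\sum_{i<j}o_i$ and $O_j^+=\sum_{i\ge j}o_i$, where the sums run within the cycle.

> **Algorithm 3: One cycle**
>
> 1. In the first cycle of a segment, open a phase for every $j\ge1$.
> 2. For $j=1,\dots,m$: if $\hat x_j=q_j$ or $\|w-q_j\|>D_j$, merge $F_0$ and $F_j$ and open a new phase for $j$.
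> 3. Call $j$ *active* if $s_j\hat y_j(q_j-\hat x_j)>3\gamma_j$. Set $E_j^-=-\gamma_j\psi_j'(\zeta_j)/j$ if $j$ is active, and $E_j^-=0$ otherwise.
> 4. In round $0$, play
> $$x_0=w+\frac{A^{-1}\hat y_0^\top}{\|\hat y_0\|_*^2}\sum_{j=1}^m\big(E_j^--\hat y_j(\hat x_j-w)\big).$$
> 5. In round $j\ge1$, if $j$ is inactive, play $x_j=q_j$ and put $E_j^+=\hat y_j(q_j-\hat x_j)$. If $j$ is active, subtract $O_j^-/j$ from $\zeta_j$, put $E_j^+=\gamma_j\psi_j'(\zeta_j)/(M-j)$, and play the point $x_j\in[\hat x_j,q_j]$ with $\hat y_j(x_j-\hat x_j)=E_j^+-E_j^-$.
> 6. After the cycle, add $O_j^+/(M-j)$ to $\zeta_j$ for every active $j$.

**Theorem 4.1.** *If $\eta$ is small enough in terms of $m$, Algorithm 2 is well defined, plays decisions of norm at most 2, and guarantees*

$$R_T\lesssim n\log(T/n^2)$$

*on every price sequence. No randomized algorithm has a smaller order of worst-case expected regret.*

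The proof is in Appendix B.

## 5 Application to Statistical Arbitrage

We give two limits on extending Theorem 4.1. Both are proved in Appendix C.

Suppose first that the same weights govern $d$ portfolios. Then $b_t\in\mathbb R^d$ has norm at most one, $y_t$ is a $d\times n$ matrix of operator norm at most one, and the loss is $|o_t|^2$.

**Theorem 5.1.** *For every fixed $d\ge2$, the minimax policy regret is $\Theta(n^{3/5}T^{1/5})$. The upper bound needs only diagonal feedback. The lower bound holds even if the prices are revealed after each round.*

The adversary uses noise in one portfolio to cancel the profit available from a trend in the other.

Next consider the normalization used in [1]. Here the exponent in their $O(\sqrt{T\log T})$ guarantee cannot be lowered.

**Proposition 5.2.** *Fix $n\ge2$, $m\ge1$ and $\lambda\ge0$. Consider the loss (1) with $z_t=y_tx_t$ and $|y_t|\le1$, where the decisions and the comparator are unit vectors. Every algorithm has worst-case expected policy regret $\Omega(\sqrt T)$, with a constant depending on $n,m,\lambda$.*

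## A Complete Analysis for Section 3

### A.1 Reduction to a Window of Length Two

Let $t_{2k+1}=kM+1$ and $t_{2k+2}=kM+2$ for $k\ge0$. Take scalars $\beta_j$ and row vectors $a_j$, with $\beta_0=0$ and $a_0=0$. Put the price $(-1)^j(\beta_j,a_j)/3$ in round $t_j$, and zero in all other rounds.

For $t_j\le t<t_{j+1}$, the only nonzero prices in the window are those of rounds $t_{j-1}$ and $t_j$. The number $\omega_j$ of such rounds $t$ is $1$ for odd $j$ and $m$ for even $j$. Writing $x_j$ for the decision in round $t_j$, nine times the total loss is

$$\sum_j\omega_j\big(\Delta\beta_j+a_jx_j-a_{j-1}x_{j-1}\big)^2. \tag{2}$$

Both polynomial lower bounds use the following schedule. Set

$$L=\big\lfloor(T/(66M^3n^2))^{1/5}\big\rfloor,\qquad B=32M^2nL^4.$$

There is one *stage* for each coordinate $k$. It starts with two idle indices, on which $\beta_j=0$ and $a_j=e_k^\top$. Then come $B$ *runs* of $2L$ indices each. The stages take $nM(1+BL)\le T/2$ rounds, and all later indices are idle with $a_j=e_n^\top$.

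As is usual in lower bounds for switching costs, each run carries an independent uniform sign $s$. The sum $X_k$ of the signs in stage $k$ satisfies $\mathbb E|X_k|\ge\sqrt{B/2}$ by Khintchine's inequality [11].

### A.2 Proof of Theorem 3.1

Let $\varepsilon=1/(8ML^2)$. Consider a run of stage $k$, and number its indices $1,\dots,2L$. We will choose $\beta$ to be a walk with steps $\pm1$, with $\beta_0=\beta_{2L}=0$ and $|\beta_j|\le2$. We then set

$$a_j=(1+\varepsilon s\beta_j)e_k^\top.$$

Whichever walk is chosen, every diagonal loss in the run is $(1+\varepsilon su_k)^2/9$. The expected decisions of the algorithm therefore depend only on the signs of the runs, and we may choose the walks as functions of these expectations. For each choice of signs, this defines a fixed price sequence.

By convexity of (2), we may replace the decisions by their expectations. Let $x_j$ now denote the $k$th coordinate of the expected decision, and treat $a_j$ as a scalar. The run contributes at least $ML+2\Gamma$ to (2), where

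$$\Gamma=\sum_{j=1}^{2L}\omega_j\Delta\beta_j\,(a_jx_j-a_{j-1}x_{j-1}).$$

Put $p_j=\omega_j\Delta x_j$ and $V=\sum_{j=1}^{2L-1}|p_{j+1}-p_j|$. If $(\Delta\beta_j,\Delta\beta_{j+1})=(\xi,-\xi)$, the pair $(j,j+1)$ contributes exactly

$$\xi a_{j-1}(p_j-p_{j+1})+\varepsilon sMx_j$$

to $\Gamma$. Since $a_{j-1}\ge1/2$, the choice $\xi=\operatorname{sign}(p_j-p_{j+1})$ makes the first term at least $\frac12|p_j-p_{j+1}|$. Consider two walks built from such pairs.

- The first uses the pairs $(1,2),(3,4),\dots,(2L-1,2L)$.
- The second uses the pairs $(2,3),\dots,(2L-2,2L-1)$ and has $\Delta\beta_1=-\Delta\beta_{2L}=\xi_0$. Its two end steps contribute $\xi_0(p_1-p_{2L})+\varepsilon s(x_1+mx_{2L-1})$. We choose $\xi_0$ to make the first term nonnegative.

Use the walk with the larger $\Gamma$. Averaging the two bounds gives

$$\Gamma\ge\tfrac14V+\varepsilon s\,\ell(x),$$

where $\ell$ is a fixed linear form with nonnegative coefficients that sum to $ML$.

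Define the extrapolation $\bar x_j=x_0+p_1\sum_{i=1}^j\omega_i^{-1}$. Since $|p_i-p_1|\le V$, we have $|x_j-\bar x_j|\le2LV$. Hence

$$\Gamma\ge\big(\tfrac14-2\varepsilon ML^2\big)V+\varepsilon s\,\ell(\bar x)=\varepsilon s\,\ell(\bar x).$$

Both $x_0$ and $x_1$ are chosen before $s$ is revealed, so $\mathbb E\Gamma\ge0$. The player's expected value of (2) is thus at least $nBML$.

Take the comparator $u_k=-\operatorname{sign}(X_k)/\sqrt n$, and note that $\varepsilon/\sqrt n=1/\sqrt{2B}$. The expected contribution of the runs of stage $k$ is

$$ML\Big(B-\frac{2\,\mathbb E|X_k|}{\sqrt{2B}}+\frac12\Big)\le ML\Big(B-\frac12\Big).$$

The idle indices contribute $\sum_k(u_k-u_{k-1})^2\le4$, where $u_0=0$. Therefore

$$9\,\mathbb E[R_T]\ge nML/2-4\gtrsim n^{3/5}T^{1/5},$$

and some choice of signs attains this bound. ∎

### A.3 Proof of Theorem 3.2

We allow any fixed number $d$ of portfolios. Put $\theta=T/n^2$, and let $J$ be the number of projections in step 5.

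Since $|w_t|\le3/2$, we have $|\delta_{t,j}|\lesssim1/\rho_j$. Hence $|x_t-w_t|\lesssim\sum_jL_j/\rho_j\lesssim1/C_0$, and $|x_t|\le2$ when $C_0$ is large. Each projection moves $w$ by a distance between $1/2$ and $3$.

**Regret of $w_t$.** Let $r_t=v_t+Z_tw_t$ and $|x|_A^2=x^\top Ax$. Expanding the square gives

$$|w_t+\delta_t-u|_{A_t}^2=|w_t-u|_{A_{t-1}}^2-\tilde f_t(w_t)+\tilde f_t(u)+|Z_t^\top r_t|_{A_t^{-1}}^2.$$

For $|u|\le1$, a projection lowers the left side by at least $\rho_0/4$. As in [12], $\sum_t\operatorname{tr}(A_t^{-1}Z_t^\top Z_t)\le\log(\det A_T/\det A_0)$. Thus

$$\sum_t\big(\tilde f_t(w_t)-\tilde f_t(u)\big)\le\rho_0+Cn\log\theta-\rho_0J/4. \tag{3}$$

**Cost of memory.** Let $k_t=\sum_{i=0}^my_{t-i}(x_{t-i}-x_t)$, with $x_t=0$ for $t\le0$. Then $|o_t|^2-\tilde f_t(x_t)\le2\langle o_t,k_t\rangle$. With $U_t=\sum_{i=0}^mi\,y_{t-i}$, we have

$$k_t=-U_t\Delta x_t+O\Big(\sum_{i=0}^{m-1}|\Delta^2x_{t-i}|\Big).$$

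Expanding $o_t$ and exchanging the order of summation gives

$$\sum_{t\le T}\langle o_t,U_t\Delta x_t\rangle=\sum_{t\le T-m}\Big\langle z_t,\sum_{i=0}^mU_{t+i}\Delta x_{t+i}\Big\rangle+O(1).$$

Now $\sum_{i=0}^mU_{t+i}=\sum_{i=0}^mi\,Z_{t+m-i}$. Shifting the index of $\Delta x$ by at most $m$ costs at most $m$ second differences. Since also $\tilde f_t(x_t)-\tilde f_t(w_t)\lesssim|Z_t(x_t-w_t)|$, we obtain

$$\sum_t\big(|o_t|^2-\tilde f_t(w_t)\big)\lesssim1+\sum_t\big(|\Delta^2x_t|+|Z_t\Delta x_t|+|Z_t(x_t-w_t)|\big).$$

The step $\delta_{s,j}$ affects $\Delta x_t$ and $x_t-w_t$ only for $s<t\le s+L_j$. The second differences of its ramp have absolute sum $O(1/L_j)$. The right side is therefore at most a constant times

$$1+J+\sum_j\sum_s\Big(\frac{|\delta_{s,j}|}{L_j}+\sum_{s<t\le\min(s+L_j,T)}|Z_t\delta_{s,j}|\Big). \tag{4}$$

**Summing over $j$.** Let $\tau_{t,j}^2=\rho_j\|Z_t(A_t+\rho_jI)^{-1}\|_F^2$ and $S_j=\sum_t\tau_{t,j}^2$. Convexity of $X\mapsto\operatorname{tr}X^{-1}$ gives

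$$\tau_{t,j}^2\le\rho_j\big(\operatorname{tr}(A_{t-1}+\rho_jI)^{-1}-\operatorname{tr}(A_t+\rho_jI)^{-1}\big).$$

Also $\tau_{t,j}^2\lesssim1/\rho_j$. Hence $S_j\le\min\{n,CT/\rho_j\}$ and $\sum_jS_j\lesssim n\log\theta$.

The vector $\delta_{s,j}$ lies in eigenspaces of $A_s$ with eigenvalues in $[\rho_j,4\rho_j)$. It follows that $|\delta_{s,j}|\lesssim\tau_{s,j}/\sqrt{\rho_j}$. For $s<t\le s+L_j$, it also follows that

$$|(A_t+\rho_jI)\delta_{s,j}|\le(5\rho_j+CL_j)|\delta_{s,j}|\lesssim\rho_j|\delta_{s,j}|,$$

so $|Z_t\delta_{s,j}|\lesssim\tau_{t,j}\tau_{s,j}$. By Cauchy–Schwarz, the double sum in (4) is at most a constant times

$$\sum_j\Big(\frac{\sqrt{Tn/\rho_j}}{L_j}+L_jS_j\Big)\lesssim\sum_j\big(2^{-j/2}n\theta^{1/5}+S_j\big)\lesssim n\theta^{1/5}.$$

For large $C_0$, the negative term in (3) absorbs the term $J$ in (4). Since $\rho_0\lesssim n\theta^{1/5}$, the theorem follows. ∎

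## B Complete Analysis for Section 4

Until Section B.4, constants do not depend on $\eta$. We complete the last block with zero prices, which changes the regret by $O(1)$. Let $w_t$ be the value of $w$ during round $t$.

We use two facts about $\sigma$. First, $\sum\sigma^2\lesssim Q$ within an epoch. Second, $y_t-y_{t-M}=Z_t-Z_{t-1}$, so every block other than the first of an epoch satisfies

$$\sum_{t\in\text{block}}\|y_t-y_{t-M}\|_*\le\sigma. \tag{5}$$

### B.1 The Accounts

**Lemma B.1.** *A merge of profit $\pi$ moves each minimizer by at most $\sqrt\pi$ in the norm of the epoch. Adding the losses of a block moves $w$ by $O(\sigma)$. Moreover,*

$$\sum_t\tilde f_t(w_t)-\min_{|u|\le1}\sum_t\tilde f_t(u)\le M\rho+\sum_{\text{epochs}}(CQ-\Pi).$$

*Proof.* The quadratic part of every account dominates $A$ throughout the epoch. Hence $F_i(u)\ge F_i(q_i)+\|u-q_i\|^2$ on the unit ball. A merge with new minimizer $q$ has profit

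$$\sum_i\big(F_i(q)-F_i(q_i)\big)\ge\sum_i\|q-q_i\|^2,$$

where the sums run over the merged accounts.

Let $g$ be the sum of a block's diagonal losses, so that $\|\nabla g(w)\|_*\lesssim\sigma$. On the unit ball,

$$(F_0+g)(u)\ge F_0(w)+g(w)+\|u-w\|^2-C\sigma\|u-w\|.$$

Thus the minimizer moves by $O(\sigma)$, and the minimum rises by at least $g(w)-O(\sigma^2)$.

Finally, $\sum_i\min F_i$ starts at zero and ends at no more than $M\rho+\min_{|u|\le1}\sum_t\tilde f_t(u)$. Summing its increments proves the inequality. ∎

### B.2 The Sizes of Phases

Lemmas B.2 and B.3 are proved together by induction on time. The hypothesis is that all earlier decisions have norm at most 2, so that $|z_t|\le3$ and $|o_t|\le3M$ in earlier rounds.

For a cycle, let $\nu^2$ be the total profit of its merges in step 2 of Algorithm 3.

**Lemma B.2.** *The following hold in every cycle that is played.*

*(a) We have $\|\hat y_0\|_*\ge H/2>0$ and $\|\hat y_j\|_*\le3H/2$ for all $j$.*

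*(b) We have $|\zeta_j|\le9M$. If $j$ is active, then $2\gamma_j/M\le s_j(E_j^+-E_j^-)\le3\gamma_j$. In particular, the point $x_j$ exists and $s_j\hat y_j(q_j-x_j)\ge0$.*

*(c) For $j\ge1$, the points $q_j,\hat x_j,x_j$ are within $O(D_j+\nu)$ of $w$. Also $\|x_0-w\|\lesssim\nu+\sum_jD_j$.*

*Proof.* Part (a) follows from (5) and $S<H/2$.

For (b), let $W_i$ be the sum of $o_i$ over the completed cycles of the phase. At the start of the phase and after each active cycle,

$$\zeta_j=\frac1{M-j}\sum_{i\ge j}W_i-\frac1j\sum_{i<j}W_i.$$

Since $o_i-o_{i-1}=z_i-\hat z_i$, the difference $W_i-W_{i-1}$ telescopes and has absolute value at most 6. So $|\zeta_j|\le6m$ at these times, and the update within a cycle changes it by at most $3M$. Consequently $s_j\psi_j'(\zeta_j)\in[\frac12,\frac32]$. The rest of (b) follows from $\frac4M\le\frac1j+\frac1{M-j}\le2$.

For (c), position $j$ moves only toward $q_j$ during a phase. So $\hat x_j$ and $x_j$ are within $D_j$ of $q_j$. Just after step 2 treats $j$, we have $\|w-q_j\|\le D_j$, and the remaining merges move $w$ by $O(\nu)$. Finally, an active $j$ satisfies

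$$|E_j^-|\le\tfrac32\gamma_j\le|\hat y_j(q_j-\hat x_j)|\lesssim HD_j.$$

Together with (a), this bounds $\|x_0-w\|$. ∎

Write $P$ for the total profit of a segment, including its final merge. Write $P'$ for that of the preceding segment of the epoch, or zero if there is none.

**Lemma B.3.** *Let $\eta$ be small enough. At the end of a segment, $G^2\lesssim P+P'$. If the test in step 6 of Algorithm 2 fails, then $G^2\lesssim P$. Whenever a block is played, the phases opened so far in the epoch have total squared size $O(1/\eta)$, and the decisions have norm at most 2.*

*Proof.* Consider a phase opened after a merge of profit $\pi$ in step 2 of Algorithm 3. Before the merge, either $\hat x_j=q_j$ or

$$\|\hat x_j-q_j\|\le D_j<\|w-q_j\|\le2\sqrt\pi.$$

The new size is therefore at most $3\sqrt\pi$.

Call the phases opened in step 1 *inherited*. Their sizes are zero if the segment follows a reset block. Otherwise they are at most the preceding segment's $G$, because a waiting block only repeats decisions.

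If $N\ge2$, the block just before step 6 is a cycle. The final merge moves $q_1$ by at most $\sqrt P$, so Lemma B.2(c) gives

$$G\lesssim\sqrt P+\sum_jD_j, \tag{6}$$

where the sizes are those of the last cycle.

Suppose that the test fails, so that $N\ge3$ and $S<\eta^2(N-2)G$. An inherited phase that is still open in the last cycle was active in at least $N-2$ cycles. By Lemma B.2(a,b), each of these reduced its distance to $q_j$ by at least $4\gamma_j/(3MH)$. Therefore

$$(N-2)\eta D_j\lesssim H\le2S<2\eta^2(N-2)G,$$

and $D_j\lesssim\eta G$. Every other size in (6) is at most $3\sqrt P$. For small $\eta$, this gives $G\lesssim\sqrt P$.

It follows that inherited phases always have size $O(\sqrt{P'})$. Then (6) gives $G^2\lesssim P+P'$ whenever $N\ge2$. For $N=1$, the last $M$ decisions are within $O(\sqrt{P'})$ of the old $q_1$, and the same bound holds.

Each profit has been charged a bounded number of times. The total squared size is thus $O(\Pi)$, and $\Pi\le1/\eta$ whenever a block is played. By Lemma B.2(c), a decision in a cycle satisfies

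$$|x_j-w|\le\|x_j-w\|/\sqrt\rho\lesssim(\eta\rho)^{-1/2}\le\sqrt\eta.$$

For small $\eta$ this gives $|x_j|\le2$. Other blocks play $w$ or repeat earlier decisions, which completes the induction. ∎

### B.3 The Cost of Tracking

Define the tracking error $e_t=\sum_{i=0}^my_{t-i}(x_{t-i}-w_t)$. Then

$$o_t^2-\tilde f_t(w_t)=2o_te_t-e_t^2\le2o_te_t. \tag{7}$$

**Lemma B.4.** *In every epoch, $\sum_to_te_t\lesssim1+Q/\eta^2$.*

*Proof.* We treat the three kinds of block in turn.

**Cycles.** Put $\iota_j=(y_j-\hat y_j)(x_j-w)$. Steps 4 and 5 of Algorithm 3 give

$$e_i=\sum_{j\le i}y_j(x_j-w)+\sum_{j>i}\hat y_j(\hat x_j-w)=\sum_{1\le j\le i}E_j^++\sum_{j>i}E_j^-+\sum_{0\le j\le i}\iota_j.$$

Multiplying by $o_i$ and summing,

$$\sum_{i=0}^mo_ie_i=\sum_{j=1}^m\big(E_j^-O_j^-+E_j^+O_j^+\big)+\sum_{j=0}^m\iota_jO_j^+.$$

We have $|\iota_j|\le\sigma\|x_j-w\|$, and $O_0^+=O_j^-+O_j^+$ for every $j$. By Lemma B.2(c), the cycle therefore costs at most

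$$C\sigma\nu+\sum_{j=1}^m\Big[E_j^-O_j^-+E_j^+O_j^++C\sigma D_j\big(|O_j^-|+|O_j^+|\big)\Big]. \tag{8}$$

Suppose that $j$ is active. Let $\zeta,\zeta',\zeta''$ be the successive values of $\zeta_j$ in the cycle. Since $\psi_j$ is quadratic,

$$\begin{aligned}
E_j^-O_j^-+E_j^+O_j^+&=\gamma_j\psi_j'(\zeta)(\zeta'-\zeta)+\gamma_j\psi_j'(\zeta')(\zeta''-\zeta')\\
&\le\gamma_j\big(\psi_j(\zeta'')-\psi_j(\zeta)\big)-\frac{\eta D_j^2}{36M^3}\big((O_j^-)^2+(O_j^+)^2\big).
\end{aligned}$$

By the AM–GM inequality, the bracket in (8) is at most $\gamma_j(\psi_j(\zeta'')-\psi_j(\zeta))+C\sigma^2/\eta$. The first term telescopes over the phase to $O(\gamma_j)$.

Suppose that $j$ is inactive. This happens only in the last cycle of a phase, and by definition $s_jE_j^+\le3\gamma_j$. If the phase has just been opened, then $s_jE_j^+\ge0$. Otherwise, Lemma B.2(b) and (5) give $s_jE_j^+\ge-\sigma'D_j$, where $\sigma'$ belongs to the previous cycle. The bracket is thus at most

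$$C\big(\gamma_j+(\sigma+\sigma')D_j\big)\lesssim\eta D_j^2+(\sigma^2+\sigma'^2)/\eta.$$

Finally, $\sigma\nu\le\sigma^2/\eta+\eta\nu^2$. By Lemma B.3, all cycles of the epoch together cost $O(1+Q/\eta)$.

**Reset blocks.** The first reset of the epoch costs $O(1)$. Before any other reset, the last $M$ vectors $y_t$ have dual norm at most $H+S\le3S$. That reset therefore costs $O(SG)$.

By Cauchy–Schwarz, $S^2\le N\sum\sigma^2$, where the sum is over the segment. If $N\ge3$, the test in step 6 gives $SG\le3\sum\sigma^2/\eta^2$. If $N\le2$, then $SG\le\eta G^2+2\sum\sigma^2/\eta$. By Lemma B.3, all resets together cost $O(1+Q/\eta^2)$.

**Waiting blocks.** Let $\bar\sigma$ be the sum of $\sigma$ over the waiting block and the at most two blocks preceding it in the epoch.

After a reset, every decision in the window equals $q_1$. Then $|e_t|=|Z_t(q_1-w)|\lesssim\bar\sigma^2$ by Lemma B.1.

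Otherwise, the preceding segment ended with a cycle and a merge. Let $P,G,D_j$ refer to that segment and its last cycle, and put $K=\sqrt P+\sum_jD_j$. The error has three sources.

- In the last round of that cycle, the error was $\sum_jE_j^++\sum_j\iota_j$. By the bounds above, this is $O(\eta K^2+\bar\sigma K)$.
- The point $w$ then moved by $O(K)$, since its old and new values are both within $O(K)$ of the old $q_1$. This changes the error by $O(\bar\sigma K)$.
- Each waiting round adds $(y_t-y_{t-M})(x_t-w)$, which is $O(\bar\sigma G)=O(\bar\sigma K)$.

The block therefore costs $O(\eta K^2+\bar\sigma^2/\eta)$. Each phase and each profit is charged here at most once, so all waiting blocks together cost $O(1+Q/\eta)$. ∎

### B.4 Proof of Theorem 4.1

**Upper bound.** Lemma B.1, inequality (7) and Lemma B.4 give

$$R_T\le M\rho+C+\sum_{\text{epochs}}\big(C+CQ/\eta^2-\Pi\big).$$

Take $\eta\le1/C$. If an epoch ends with $\Pi>1/\eta$, then $C-\Pi\le0$. If it ends with $Q>1$, then $C\le CQ$. Only the last epoch can satisfy neither condition, so $R_T\lesssim\rho+\sum Q/\eta^2$.

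In every epoch, $Q\le1+M^3/\rho\le2$. The next matrix is $A'=A+\frac1M\sum Z_t^\top Z_t$, with the sum over the epoch. Hence $\det A'\ge(1+Q/M)\det A$. The final determinant is at most $(\rho+CT/n)^n$, so

$$\sum_{\text{epochs}}Q\lesssim n\log\Big(1+\frac{CT}{n\rho}\Big).$$

Since $\eta$ depends only on $m$, we obtain $R_T\lesssim n\log(T/n^2)$.

**Lower bound.** This is the standard argument for online regression; compare [14]. Draw independent $u_k\in[-r,r]$, where $r=1/(2\sqrt n)$, with density $r^{-1}\cos^2(\pi u_k/(2r))$. This prior has Fisher information $4\pi^2n$.

Let the prices be nonzero only in every $M$th round, and divide these rounds equally among the coordinates. In a round assigned to $k$, let $y_t=e_k^\top$ and draw $b_t\in\{\pm1\}$ with mean $-u_k$. The resulting expected excess loss over $u$ is $M\,\mathbb E(x_{t,k}-u_k)^2$.

The van Trees inequality [13] bounds the mean squared error of any estimator from below by the reciprocal of the sum of the prior's Fisher information and the expected Fisher information of the data. After $i$ observations, this bound is at least $1/(4\pi^2n+4i/3)$. Summing over $i<\lfloor T/(nM)\rfloor$ and over $k$ gives $\Omega(n\log(T/n^2))$. ∎

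## C Complete Analysis for Section 5

### C.1 Proof of Theorem 5.1

The upper bound was proved in Section A.3. For the lower bound it suffices to take $d=2$. We use the schedule of Section A.1, so that nine times the loss is a sum of two expressions of the form (2).

Let $\Psi(\tau)=(1-\tau)(1-3\tau)$. Then $\Psi(0)=1$, $\Psi(1)=0$ and $\int_0^1\Psi=0$. For $1\le j\le2L$, let $c_j$ be the integral of $\Psi$ over the $\lceil j/2\rceil$th of $L$ equal subintervals of $[0,1]$. Put $c_{2L+1}=0$. Then

$$c_1\ge\frac1{2L},\qquad|c_j|\le\frac1L,\qquad|c_{j+1}-c_j|\le\frac4{L^2}.$$

In a run of stage $k$ with sign $s$, define the two portfolios as follows.

- The first has $a_j=e_k^\top$ and $\Delta\beta_j=sc_j/\omega_j$. Thus $|\beta_j|\le2$, and $\beta$ returns to zero at the end of the run.
- The second has $\beta_j'=\xi_j$ and $a_j'=s\xi_j(c_{j+1}-c_j)e_k^\top/M$.

Here the $\xi_j$ are independent uniform signs. On idle indices, $\beta_j'=\xi_j$ and $a_j'=0$.

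Nine times the total loss consists of a term that does not depend on the decisions, a nonnegative quadratic form in them, and the linear term $2\sum_jg_jx_j$, where

$$g_j=(\omega_j\Delta\beta_j-\omega_{j+1}\Delta\beta_{j+1})a_j+(\omega_j\Delta\xi_j-\omega_{j+1}\Delta\xi_{j+1})a_j'.$$

Condition on the signs of all runs and on the $\xi$'s before index $j$. Within a run, the second term has mean $s(c_{j+1}-c_j)e_k^\top$. This cancels that run's contribution to the first term.

The conditional mean of $g_j$ therefore vanishes unless a run starts at index $j+1$. In that case it equals $-sc_1e_k^\top$, where $s$ is the still unseen sign of that run. Hence $\mathbb E[g_jx_j]=0$ for every player. Her expected loss is at least that of the zero decision.

Take the comparator $u_k=\kappa L^2B^{-1/2}\operatorname{sign}(X_k)$ with $0<\kappa\le1$. It has $|u|\le1$, because $B\ge nL^4$. Its expected linear term is

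$$-2\kappa L^2B^{-1/2}c_1\sum_k\mathbb E|X_k|\le-\kappa nL/\sqrt2.$$

Its quadratic term is at most $4$ in the first portfolio. In the second it is $O(nBL\cdot L^{-4}\cdot\kappa^2L^4/B)=O(\kappa^2nL)$. A small constant $\kappa$ gives $\mathbb E[R_T]\gtrsim nL\gtrsim n^{3/5}T^{1/5}$. ∎

### C.2 Proof of Proposition 5.2

Draw the $y_t$ independently and uniformly from $\{\pm e_1^\top,\dots,\pm e_n^\top\}$. For any unit decision, $z_t$ has conditional mean $0$ and conditional second moment $1/n$. Every player and every fixed unit vector thus have the same expected loss. The expected regret is at least $\frac12\mathbb E|X|$, where $X$ is the difference between the total losses of $e_1$ and $e_2$.

For $t\le T-m$, the monomial $y_t(1)y_{t+1}(1)$ appears in $X$ with coefficient $2m$ and is orthogonal to all its other monomials. Hence $\mathbb EX^2=\Omega(T)$. Since $X$ is a sum of bounded, centered, $m$-dependent terms, $\mathbb EX^4=O(T^2)$. The constants here depend on $n,m,\lambda$. Hölder's inequality gives

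$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}=\Omega(\sqrt T).\qquad\blacksquare$$
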